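# Limits of Smoothness under the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu showed that a fixed set satisfying the constant rank constraint qualification (CRCQ) can be rewritten to satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ). This paper determines how far that result extends to parametric systems that remain locally solvable. If the constraints are $C^{1,1}$ and satisfy the CRCQ, or only the relaxed constant positive linear dependence condition, then the parametric set is locally the projection of a $C^{1,1}$ system with bounded auxiliary variables that satisfies the MFCQ. In particular it has $C^{1,1}$ selections. Both conclusions fail in class $C^2$, even for constraints that are linear in the variables and quadratic in two parameters. For a given Jacobian, the first can fail exactly when two minimal positive dependences among the gradients overlap, and the second exactly when the cone of positive dependences is not simplicial.

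**Keywords** Parametric constraints · constant rank constraint qualification · smooth selection · extended formulation · projector

## 1 Introduction

We study the solution sets

$$S(u)=\{x\in\mathbb R^n \mid f_i(x,u)\le 0,\ i\in I,\quad f_i(x,u)=0,\ i\in J\}\tag{1}$$

of finitely many constraints with a parameter $u\in\mathbb R^m$. Throughout, $\bar x\in S(\bar u)$ and $f$ is at least $C^1$ near $(\bar x,\bar u)$. All results are local, so we assume that every constraint is active there. The *constant rank constraint qualification* (CRCQ) [9] asks that each subfamily of the gradients $\nabla_xf_i$ have constant rank near $(\bar x,\bar u)$.

Lu [14, Theorem 1] proved that, for a fixed parameter, the CRCQ allows one to delete some constraints and turn others into equations so that the set is locally unchanged and the *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds. Lu also observed that this fails when $u$ varies, since the MFCQ implies the following property [17] and the CRCQ does not.

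**Definition 1** The system (1) is *locally solvable* if each neighborhood of $\bar x$ meets $S(u)$ for all $u$ sufficiently close to $\bar u$.

Our aim is to decide whether local solvability is the only obstacle. The answer depends on the smoothness required, and on the cone

$$\Lambda=\Big\{\lambda\in\mathbb R^I_+ \;\Big|\; \sum_{i\in I}\lambda_ia_i\in\operatorname{span}\{a_j,\ j\in J\}\Big\},\qquad a_i=\nabla_xf_i(\bar x,\bar u).\tag{2}$$

A *circuit* is a minimal support of a nonzero element of $\Lambda$. Each circuit $C$ supports a unique $\lambda^C\in\Lambda$ whose entries sum to one, and these vectors generate $\Lambda$. The cone is *simplicial* if they are linearly independent.

Fix $J^*\subset J$ indexing a basis of $\operatorname{span}\{a_j,\ j\in J\}$. Our existence theorems need only the following condition from [2], in the parametric form of [15]. The CRCQ and the MFCQ each imply it.

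**Definition 2** The *relaxed constant positive linear dependence condition* (RCPLD) holds if, near $(\bar x,\bar u)$, the family $\{\nabla_xf_j,\ j\in J\}$ has constant rank and $\{\nabla_xf_i,\ i\in C\cup J^*\}$ is linearly dependent for each circuit $C$.

We consider two parametric versions of Lu's theorem. An *inner expression* is a system satisfying the MFCQ whose solution set is locally contained in $S(u)$, with equality at $u=\bar u$. A *regular lift* is a system with bounded auxiliary variables that satisfies the MFCQ and projects locally onto $S(u)$ for every $u$ near $\bar u$ (Definition 3). For locally solvable $C^r$ systems satisfying the RCPLD, $2\le r\le\infty$, we obtain the following smoothness.

| Circuits | Inner expression | Regular lift |
|---|---|---|
| pairwise disjoint | $C^r$ | $C^r$ |
| two meet, $\Lambda$ simplicial | $C^r$ | $C^{1,1}$; $C^2$ can fail |
| $\Lambda$ not simplicial | $C^{1,1}$; $C^2$ can fail | $C^{1,1}$; $C^2$ can fail |

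Here "can fail" means that *every* Jacobian in that row has a locally solvable counterexample that is linear in $x$, quadratic in $u\in\mathbb R^2$, and satisfies the CRCQ. With one parameter, $C^2$ inner expressions exist, but in the last row no modulus of continuity can be guaranteed for their second derivatives.

For fixed sets, Lu's reduction has been extended to a weaker rank condition [3] and to conic constraints [1]. The parametric results that we know under these qualifications alone give Lipschitz-type continuity or piecewise smoothness [5,14,15].

The closest work on differentiable selections concerns scalar or linear systems. Inserting a smooth function between finitely many lower and upper bounds is the Riesz decomposition problem studied by Nagel and Rudin [16]. Ilmanen [8] and Kryštof [13] proved insertion theorems in $C^{1,1}$ and $C^{1,\omega}$. We claim no novelty for the scalar facts in Lemma 4 and Example 1. Krylov [12] represented $C^2$ maps into a fixed polytope by barycentric coordinates with Lipschitz square roots. Jiang and Luli [10, Proposition 2.6] combine scalar insertion with Fourier–Motzkin elimination to obtain $C^2$ selections of linear systems with one parameter on suitable intervals. Section 3 carries that strategy to nonlinear systems with several parameters. We know of no earlier version of the classification above or of the theorems on regular lifts.

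Section 2 collects consequences of the RCPLD, and Section 3 constructs selections. Sections 4 and 5 establish the two columns of the table. Section 6 smooths the Euclidean projector without leaving $S(u)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. A function is $C^{k,\omega}$ if its $k$th derivative has modulus of continuity $c\,\omega$. Every $C^1$ function is locally $C^{1,\omega}$ for some $\omega$. The phrase "as smooth as" refers to the classes $C^r$, $C^{k,\omega}$ and real analytic, which are locally preserved by composition and by the implicit function theorem. We write $f_K=(f_i)_{i\in K}$, $t_+=\max\{t,0\}$ and $\mathbf 1=(1,\dots,1)$. The letter $c$ denotes positive constants that may change from line to line.

## 2 Preliminaries

This section reduces (1) to a system of inequalities whose gradients positively span the space. We first remove the equations.

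**Lemma 1** *Assume that (1) is locally solvable and satisfies the RCPLD. There are a matrix $M$ and a function $h$, as smooth as $f$, such that near $(\bar x,\bar u)$ the solutions of $f_{J^*}(x,u)=0$ are parametrized by $x=h(y,u)$, with $y=M(x-\bar x)$ ranging over a neighborhood of $0$. These solutions satisfy $f_J(x,u)=0$. The system $f_I(h(y,u),u)\le0$ is locally solvable at $(0,\bar u)$, satisfies the RCPLD, and has the same cone $\Lambda$.*

*Proof* Choose $M$ so that $x\mapsto(f_{J^*}(x,u),M(x-\bar x))$ has nonsingular Jacobian, and let $h(y,u)$ be the preimage of $(0,y)$. The columns of $\nabla_yh$ span the kernel of $\nabla_xf_{J^*}$. A combination of the $y$-gradients of the functions $f_i(h(y,u),u)$ therefore vanishes exactly when the same combination of the $\nabla_xf_i$ lies in the row space of $\nabla_xf_{J^*}$. This gives the assertions about $\Lambda$ and the RCPLD.

It also shows that $f_J(h(y,u),u)$ does not depend on $y$. By local solvability this function is zero for $u$ near $\bar u$. Local solvability passes to the new system through $y=M(x-\bar x)$. □

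Now consider a system

$$g(y,p)\le0,\qquad y\in\mathbb R^d,\qquad g(0,0)=0,\tag{3}$$

that satisfies the RCPLD at the origin. Put $A(y,p)=\nabla_yg(y,p)$ and $\bar A=A(0,0)$. By minimality, the rows of $\bar A$ in a circuit $C$ have no linear relations other than the multiples of $\lambda^C$.

**Lemma 2** *The following hold near the origin.*

*(a) Let $F$ be a union of circuits, and let $B\subset F$ index a basis of the rows of $\bar A_F$. Then $g_F(y,p)=G(g_B(y,p),p)$ for a function $G$ as smooth as $g$.*

*(b) For each circuit $C$ there is a function $\varphi_C(p)$, as smooth as $g$, such that*

$$\varphi_C(p)=\sum_{i\in C}\lambda_i(y,p)\,g_i(y,p),\tag{4}$$

*where the weights sum to one and tend to $\lambda^C$ as $(y,p)\to0$. In particular, the weights are bounded below by some $\gamma>0$, and $\nabla\varphi_C(0)=\sum_i\lambda^C_i\nabla_pg_i(0,0)$.*

*Proof* For a circuit $C$, the RCPLD keeps the rank of $A_C(y,p)$ equal to $|C|-1$. Hence $\lambda^C$ extends continuously to a relation among the rows of $A_C(y,p)$.

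Adding a large multiple of $\sum_{C\subset F}\lambda^C$ to a relation among the rows of $\bar A_F$ gives an element of $\Lambda$ supported in $F$. So the $\lambda^C$ with $C\subset F$ span all such relations. They persist nearby, so the rank of $A_F$ cannot increase, and it is locally constant.

As in [14, Lemma 1], complete $g_B(\cdot,p)$ to a coordinate system by adding linear functions. The derivatives of $g_F$ in the added coordinates vanish, which proves (a).

For (b), take $j\in C$ and use (a) to write $g_j=G(g_{C\setminus\{j\}},p)$. The function $H(z,p)=\lambda^C_j(z_j-G(z_{C\setminus\{j\}},p))$ satisfies $H(g_C(y,p),p)=0$. Differentiating in $y$ shows that $\nabla_zH(0,0)=\lambda^C$. Define $\varphi_C$ implicitly by $H(\varphi_C(p)\mathbf 1,p)=0$. The mean value theorem gives

$$\langle\nabla_zH(z,p),\,g_C(y,p)-\varphi_C(p)\mathbf 1\rangle=0$$

at an intermediate point $z$. Normalizing this gradient gives (4). □

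Call (3) *spanning* if it satisfies the RCPLD and the rows of $\bar A$ positively span $\mathbb R^d$. Every index then belongs to a circuit. The next lemma is a nonlinear form of Farkas' lemma.

**Lemma 3** *Let (3) be spanning. There are a small closed ball $Y$ and an open ball $P$, centered at the origins, such that the following hold for $p\in P$.*

*(a) Each solution $y\in Y$ satisfies $\|y\|\le c\|p\|$.*

*(b) At a minimizer of $\max_ig_i(\cdot,p)$ over $Y$, the indices attaining the maximum include a circuit.*

*(c) There is a solution in $Y$ if and only if $\varphi_C(p)\le0$ for all circuits $C$.*

*Proof* Positive spanning gives $\max_ig_i(y,p)\ge c^{-1}\|y\|-c\|p\|$ near the origin. This proves (a), and shows that the minimizer in (b) is interior when $P$ is small. The gradients of the maximal functions are then positively dependent there. Positive independence is an open condition, so the same rows of $\bar A$ are positively dependent when $Y$ and $P$ are small. This proves (b).

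By (4), a solution forces $\varphi_C(p)\le0$ for all $C$. By (b) and (4), the minimum in (b) equals some $\varphi_C(p)$, which gives the converse. □

Return to (1). Let $I_0$ be the union of the circuits and put $I'=I\setminus I_0$. Call $I^*\subset I_0$ a *basis* if $I^*\cup J^*$ indexes a basis of $\operatorname{span}\{a_i,\ i\in I_0\cup J\}$.

**Corollary 1** *Assume that (1) is locally solvable and satisfies the RCPLD, and let $I^*$ be a basis.*

*(a) The constraints $f_{I'}\le0$, $f_{I^*\cup J^*}=0$ satisfy the MFCQ at $(\bar x,\bar u)$.*

*(b) There is a function $g$, as smooth as $f$, with $f_{I_0}=g(f_{I^*},u)$ on $\{f_{J^*}=0\}$ near $(\bar x,\bar u)$. Near that point,*

$$x\in S(u)\iff f_{I'}(x,u)\le0,\quad f_{J^*}(x,u)=0,\quad g(f_{I^*}(x,u),u)\le0.\tag{5}$$

*The system $g(y,u)\le0$ is locally solvable at $(0,\bar u)$. If $I^*\ne\emptyset$, it is spanning and has the same circuits as (1).*

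*Proof* Part (a) follows the argument in [14, Theorem 1]. Suppose $\sum_{i\in I'\cup I^*\cup J^*}\lambda_ia_i=0$ with $\lambda_{I'}\ge0$. Adding a large multiple of $\sum_C\lambda^C$ to the part of $\lambda$ indexed by $I$ gives an element of $\Lambda$, which must vanish on $I'$. Thus $\lambda_{I'}=0$, and then $\lambda=0$ by independence.

For (b), apply Lemma 1 and then Lemma 2(a) with $F=I_0$. On $\{f_{J^*}(\cdot,u)=0\}$ the map $f_{I^*}(\cdot,u)$ is a submersion, so passing to $g$ preserves the linear relations among the gradients. The rows of $\nabla_yg(0,\bar u)$ span $\mathbb R^{I^*}$ and have the strictly positive relation $\sum_C\lambda^C$. They therefore span positively. Local solvability passes to $g$ through $y=f_{I^*}(x,u)$. □

We call $g(y,u)\le0$ the *core system*. If $I^*=\emptyset$, it holds automatically for $u$ near $\bar u$, and the existence statements of Sections 4 and 5 follow at once from (5). We leave this case aside in their proofs.

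## 3 Smooth selections

The main result of this section is that a spanning system has a differentiable selection in the interior of its domain. We construct it one coordinate at a time, using the classical insertion formula discussed in [16]. A proof of the scalar lemma is included because Section 6 needs the estimate in (b).

**Lemma 4** *Let $\Omega$ be a bounded open set, and let $\mathcal A$ be one of the following spaces of functions on $\Omega$:*

*(a) the locally $C^{1,\omega}$ functions;*

*(b) the locally $C^{1,1}$ functions with bounded gradient and with Hessian bounded almost everywhere by a multiple of $1/\operatorname{dist}(\cdot,\partial\Omega)$;*

*(c) the $C^2$ functions, when $\Omega\subset\mathbb R$;*

*(d) the analytic functions, when $\Omega\subset\mathbb R$.*

*If $a,b,D\in\mathcal A$ and $0\le a,b\le D$, then $F=ab/D$, taken to be zero where $D=0$, belongs to $\mathcal A$. If finitely many $L_i,U_j\in\mathcal A$ satisfy $L_i\le U_j$ for all $i,j$, then some $w\in\mathcal A$ satisfies $L_i\le w\le U_j$ for all $i,j$.*

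*Proof* For (a) and (b), take concentric closed balls in $\Omega$ of radii $r$ and $2r$. On the larger ball, let the gradients of $a,b,D$ be bounded by $K$ and have modulus $K\tilde\omega$, where $\tilde\omega(r)=1$. In (a) take $\tilde\omega=\omega/\omega(r)$. In (b) take $\tilde\omega(t)=t/r$, with $3r$ the distance from the center to $\partial\Omega$, so that $K$ does not depend on the ball.

On the smaller ball we have Glaeser's inequality [6] in the form

$$\|\nabla a\|\le a/t+K\tilde\omega(t)\qquad\text{for all }t>0,\tag{6}$$

and likewise for $b$ and $D$. For $t\le r$ it follows from $a\ge0$ by a step of length $t$ against the gradient. For $t>r$ it follows from $\|\nabla a\|\le K$.

Suppose first that $D>0$. With $\alpha=a/D$ and $\beta=b/D$,

$$\nabla F=\beta\nabla a+\alpha\nabla b-\alpha\beta\nabla D,$$

so $\|\nabla F\|\le3K$. Take $p\ne p'$ in the smaller ball with $D(p)\ge D(p')$, and put $\delta=\|p-p'\|$. If $D(p)\le\delta\tilde\omega(\delta)$, then (6) bounds $\nabla F$ at both points by $c\tilde\omega(\delta)$.

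Otherwise choose $t>\delta$ with $t\tilde\omega(t)=D(p)$. By (6) at $p$, the gradients of $a,b,D$ are at most $c\tilde\omega(t)$ on $[p,p']$. Hence

$$|\alpha(p)-\alpha(p')|\le\frac{|a(p)-a(p')|+|D(p)-D(p')|}{D(p)}\le\frac{c\delta}t,$$

and the same holds for $\beta$. Concavity gives $(\delta/t)\tilde\omega(t)\le\tilde\omega(\delta)$. In both cases, therefore, $\|\nabla F(p)-\nabla F(p')\|\le c\tilde\omega(\delta)$, with $c$ depending only on $K$. For general $D$, apply this to $D+\eta$ and let $\eta\downarrow0$, using the Arzelà–Ascoli theorem.

In case (c), $F$ is locally $C^{1,1}$ by (a). On $Z=\{D=0\}$ we have $F'=0$, so $F''=0$ almost everywhere on $Z$. Also $0\le a'',b''\le D''$ on $Z$. Off $Z$,

$$F''=\beta a''+\alpha b''-\alpha\beta D''+2(a'-\alpha D')(b'-\beta D')/D.$$

Extend this expression to $Z$ by $a''b''/D''$ at the isolated points where $D''>0$, and by $0$ elsewhere. It suffices to show that the extension is continuous at each $p_0\in Z$.

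If $D''(p_0)>0$, this follows from Taylor's formula. If $D''(p_0)=0$, let $\epsilon>0$ bound $|a''|,|b''|,|D''|$ within distance $2|p-p_0|$ of $p_0$. A step from $p$ of length $|a'(p)|/\epsilon\le|p-p_0|$ gives $a'(p)^2\le2\epsilon a(p)$, and similarly for $b$ and $D$. The extension is thus at most $c\epsilon$ in absolute value at $p$, and we may let $\epsilon\to0$ as $p\to p_0$.

In case (d), $F$ is a quotient of analytic functions of one variable with $0\le F\le D$, so its singularities are removable.

For two lower and two upper bounds, put $D=U_1+U_2-L_1-L_2$ and

$$w=L_1+(U_1-L_1)(U_2-L_1)/D.$$

Then $w\in\mathcal A$ and $L_1\le w\le U_1,U_2$. Where $D>0$, $w$ equals $(U_1U_2-L_1L_2)/D$, so $w\ge L_2$ by symmetry. Where $D=0$, all four bounds agree. Induction on the number of upper bounds, and then of lower bounds, gives the general case. □

**Proposition 1** *Let (3) be spanning, let $P$ be sufficiently small, and let $\Omega$ be the interior of the set of $p\in P$ for which (3) has a solution in $Y$. There is $\sigma:\Omega\to Y$ with $g(\sigma(p),p)\le0$ and the following properties. If $g$ is $C^{1,\omega}$, then $\sigma$ is locally $C^{1,\omega}$. If $g$ is $C^{1,1}$, its components lie in the space of Lemma 4(b). If $p$ is a scalar and $g$ is $C^2$ or analytic, so is $\sigma$.*

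*Proof* Let $\bar A^k$ consist of the first $k$ columns of $\bar A$. After a generic linear change of the variable $y$,

$$\operatorname{rank}\bar A^k_K=\min\{k,\operatorname{rank}\bar A_K\}$$

for all $k$ and all sets $K$ of rows.

For $k<d$, regard (3) as a system in $y_1,\dots,y_k$ with parameter $(y_{k+1},\dots,y_d,p)$. Let $C$ be a circuit of $\bar A^k$, with relation $\lambda$. There are two possibilities.

1. The rows of $\bar A_C$ are dependent. Then $\lambda$ is their relation, and $C$ is a circuit of $\bar A$.
2. The rows of $\bar A_C$ are independent. Then $|C|=k+1$ and $\bar A^{k+1}_C$ is nonsingular, so $\lambda$ is not orthogonal to column $k+1$.

In either case the gradients with respect to $y_1,\dots,y_k$ indexed by $C$ stay dependent. The system in $k$ variables is therefore spanning. By Lemma 3 it has a solution near $0$ exactly when $\varphi_C\le0$ for all its circuits. For $k=0$ this is trivially true, with singletons as circuits and $\varphi_{\{i\}}=g_i$.

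In the first case we may use the function $\varphi_C(p)$ of the full system, since it satisfies (4). It is nonpositive on $\Omega$. In the second case Lemma 2(b) gives $\partial\varphi_C/\partial y_{k+1}\ne0$. The inequality $\varphi_C\le0$ is then a lower or upper bound on $y_{k+1}$ by a function of $(y_{k+2},\dots,y_d,p)$ that is as smooth as $g$ and vanishes at the origin. Both kinds of bound occur, since for $p=0$ the only solution in $Y$ is $0$.

Proceed for $k=d-1,\dots,0$. Suppose $\sigma_{k+2},\dots,\sigma_d$ have the required smoothness and are the last coordinates of a solution in $Y$ for each $p\in\Omega$. Substitute them into the bounds on $y_{k+1}$. Every lower bound is then at most every upper bound, and Lemma 4 inserts a function $\sigma_{k+1}$ between them. By Lemma 3(c), $\sigma_{k+1},\dots,\sigma_d$ are again the last coordinates of a solution.

All values involved are $O(\|p\|)$ by Lemma 3(a), so one sufficiently small $P$ serves for every step. □

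## 4 The CRCQ and the MFCQ in the presence of perturbations

This section shows that Lu's expression for $S(\bar u)$ continues to an inner expression when the right-hand sides of the new equations are allowed to move. It then shows that the smoothness obtained is optimal.

**Theorem 1** *Assume that (1) is locally solvable and satisfies the RCPLD. Suppose that $f$ is $C^{1,\omega}$, or that $m=1$ and $f$ is $C^2$ or analytic. For each basis $I^*$ there is a function $\beta$ of the same class near $\bar u$, with $\beta(\bar u)=0$, such that the system defining*

$$S^*(u)=\{x\mid f_{I'}(x,u)\le0,\quad f_{I^*}(x,u)=\beta(u),\quad f_{J^*}(x,u)=0\}\tag{7}$$

*satisfies the MFCQ at $(\bar x,\bar u)$. For some neighborhood $X$ of $\bar x$, one has $S^*(u)\cap X\subset S(u)$ for $u$ near $\bar u$, and $S^*(\bar u)\cap X=S(\bar u)\cap X$.*

*If $\Lambda$ is simplicial, $I^*$ can be chosen so that $\beta\equiv0$ has these properties.*

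*Proof* Apply Proposition 1 to the core system with $p=u-\bar u$. Local solvability gives $0\in\Omega$. Let $\beta(u)=\sigma(u-\bar u)$, so that $\beta(\bar u)=0$ by Lemma 3(a). Corollary 1 gives the MFCQ and the inclusion. Lemma 3(a) also shows that $f_{I^*}(x,\bar u)=0$ for $x\in S(\bar u)$ near $\bar x$, which gives the equality.

Suppose $\Lambda$ is simplicial. Each circuit $C$ has an index $i_C$ belonging to no other circuit. Otherwise $t\sum_{C'\ne C}\lambda^{C'}-\lambda^C$ would lie in $\Lambda$ for large $t$, although one of its coefficients is negative.

Remove these indices from $I_0$ to form $I^*$. Modulo $\operatorname{span}\{a_j,\ j\in J\}$, the $\lambda^C$ span the relations among the $a_i$, $i\in I_0$, as in the proof of Lemma 2. No nonzero relation is therefore supported in $I^*$. Since $C\setminus\{i_C\}\subset I^*$ for each $C$, the set $I^*$ is a basis.

On $\{f_{J^*}=0\}$ we have $f_{i_C}=G_C(f_{C\setminus\{i_C\}},u)$. The partial derivatives of $G_C(\cdot,u)$ are close to $-\lambda^C_i/\lambda^C_{i_C}$, and so are negative. Comparison with a point of $S(u)$ near $\bar x$ gives

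$$G_C(0,u)\le0\quad\text{for }u\text{ near }\bar u.\tag{8}$$

Thus $f_{I^*\cup J^*}=0$ implies $f_{I_0}\le0$. □

A system satisfying the MFCQ has local selections as smooth as its data. To obtain one, take a nearby solution at $\bar u$ where all inequalities are strict, and apply the implicit function theorem to the equations. Theorem 1 therefore gives selections of $S$ with values arbitrarily close to $\bar x$. Conversely, the absence of selections of a given class rules out inner expressions of that class, even with auxiliary variables.

For the counterexamples, fix any vectors $a_i$, $i\in I\cup J$, and put

$$S_0(b)=\{x\mid\langle a_i,x\rangle\le b_i,\ i\in I,\quad\langle a_j,x\rangle=0,\ j\in J\}.\tag{9}$$

By Farkas' lemma, $S_0(b)\ne\emptyset$ exactly when $\langle\lambda,b\rangle\ge0$ on $\Lambda$. In that case $\operatorname{dist}(0,S_0(b))\le c\|b\|$ by Hoffman's bound. If $b(u)$ is smooth, vanishes at $0$ and satisfies these inequalities, then $S_0(b(u))$ is locally solvable and satisfies the CRCQ at $(0,0)$. The slacks $s_i=b_i-\langle a_i,x\rangle$ of a point of $S_0(b)$ satisfy

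$$s\ge0,\qquad\langle\lambda,s\rangle=\langle\lambda,b\rangle\ \ (\lambda\in\Lambda),\qquad s_i\le c\|b\|\ \ (i\in I_0).\tag{10}$$

We use a theorem of Aubrun, Lami, Palazuelos and Plávala [4, Corollary 1]; see [7] for a related earlier result on polyhedral cones. It concerns two closed, pointed, full-dimensional convex cones in finite-dimensional spaces. *If neither is simplicial, some linear map carries the first into the second and is not a sum of rank-one maps with that property.*

**Lemma 5** *If $\Lambda$ is not simplicial, there are quadratic forms $q_i$ on $\mathbb R^2$, $i\in I$, with $\langle\lambda,q(u)\rangle\ge0$ for all $\lambda\in\Lambda$ and all $u$, such that no nonnegative quadratic forms $r_i$ satisfy*

$$\langle\lambda,q\rangle=\sum_{i\in I_0}\lambda_ir_i\qquad\text{for all }\lambda\in\Lambda.$$

*Proof* Apply the theorem just stated to $\Lambda$, in its span, and to the circular cone of nonnegative quadratic forms on $\mathbb R^2$. Extend the resulting map linearly to $\mathbb R^I$ and write it as $\lambda\mapsto\langle\lambda,q\rangle$. The maps $\lambda\mapsto\lambda_ir_i$ would give a decomposition of the excluded kind. □

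**Theorem 2** *Let $a_i$, $i\in I\cup J$, be any vectors for which $\Lambda$ is not simplicial.*

*(a) With $q$ as in Lemma 5, the system $S(u)=S_0(q(u))$, $u\in\mathbb R^2$, is locally solvable and satisfies the CRCQ at $(0,0)$. No selection of $S$ has a second-order Taylor expansion at $0$.*

*(b) For each modulus $\omega$ there is a $C^\infty$ function $b:\mathbb R\to\mathbb R^I$ with $b(0)=0$ such that $S(u)=S_0(b(u))$ is locally solvable, satisfies the CRCQ, and has no $C^{2,\omega}$ selection near $0$.*

*Proof* (a) By (10), the slacks of a selection satisfy $0\le s_i(u)\le c\|u\|^2$ for $i\in I_0$. A second-order expansion would give $s_i(u)=r_i(u)+o(\|u\|^2)$ with nonnegative quadratic forms $r_i$. The identity in (10) would then contradict Lemma 5.

(b) Let $\chi\ge0$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. For $k\ge1$ put $u_k=2^{-k}$, $\rho_k=2^{-k-3}$ and $\epsilon_k=2^{-k^2}$. Choose $\delta_k>0$ with $k\delta_k\le\rho_k$ and $k^2\omega(k\delta_k)/\epsilon_k\to0$. Define

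$$b(u)=\sum_{k\ge1}\epsilon_k\,\chi\Big(\frac{u-u_k}{\rho_k}\Big)\,q(u-u_k,\delta_k).$$

The terms have disjoint supports, and $\epsilon_k\rho_k^{-j}\to0$ for each $j$. Hence $b$ is $C^\infty$ and $b(0)=0$. Moreover $\langle\lambda,b(u)\rangle\ge0$ on $\Lambda$.

Suppose that $x(u)$ is a $C^{2,\omega}$ selection. For large $k$ and $|t|\le k$, its rescaled slacks are

$$s^k_i(t)=q_i(t,1)-\frac{\langle a_i,x(u_k+\delta_kt)\rangle}{\epsilon_k\delta_k^2}.$$

They satisfy (10) with $q(t,1)$ in place of $b$. By Taylor's formula, on $[-k,k]$ they differ from polynomials of degree at most two by at most $ck^2\omega(k\delta_k)/\epsilon_k$.

For $i\in I_0$ these polynomials are uniformly bounded on $[-1,1]$, so they converge along a subsequence. The limits are nonnegative on $\mathbb R$ and satisfy the identity in (10). Homogenizing them to degree two contradicts Lemma 5. □

Local solvability cannot be avoided by restricting the parameter to the domain, as is done for the projector in [14]. If $\Lambda$ is not simplicial, no selection of $S_0$ is differentiable at $b=0$ relative to its domain, because its composition with $q$ would contradict part (a).

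Relaxing the inequalities by $\eta>0$ restores smooth selections, at the following cost.

**Corollary 2** *In the setting of Theorem 2(a), fix $k\ge3$ and a small ball $U$ about $0$. For all small $\eta>0$, every $C^k$ selection $x$ of $S_0(q(u)+\eta\mathbf 1)$ on $U$ satisfies $\sup_U\|\nabla^kx\|\ge c\,\eta^{1-k/2}$. This order is attained.*

*Proof* Otherwise there are selections along a sequence $\eta\downarrow0$ whose rescaled slacks $s(\sqrt\eta\,u)/\eta$ have $k$th derivatives tending to zero. These functions satisfy (10) with $b=q(u)+\mathbf 1$. For $i\in I_0$ they converge along a subsequence to nonnegative polynomials of at most quadratic growth. The quadratic parts of these polynomials contradict Lemma 5.

For attainment, convolve a $C^{1,1}$ selection from Theorem 1 with an even mollifier whose radius is a small multiple of $\sqrt\eta$. □

*Example 1* A scalar instance of Theorem 2(a), with four smooth inequalities, is

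$$S(u)=\{x\in\mathbb R\mid |u_1^2-u_2^2|\le x\le\tfrac32\|u\|^2-2|u_1u_2|\}.$$

It is nonempty because $|u_1^2-u_2^2|+2|u_1u_2|\le\sqrt2\|u\|^2$. A quadratic form between the bounds would have trace at least $2$, by evaluation on the axes, and at most $1$, by evaluation on the diagonals.

*Example 2* The RCPLD cannot be replaced in Theorem 1 by the weaker condition of constant rank of the subspace component [3]. The gradients of

$$x^2-u_1^2u_2^2=0,\qquad-x^3\le0,\qquad\pm x-\|u\|^2\le0$$

positively span $\mathbb R$ everywhere, so that condition holds. Here $S(u)=\{|u_1u_2|\}$ is Lipschitz continuous and piecewise smooth, but is not differentiable on any neighborhood of $0$.

## 5 Exact expressions

We now ask for a system satisfying the MFCQ that describes all of $S(u)$. Auxiliary variables are needed even for $0\le x\le u^2$, whose dimension drops at $u=0$. That set can be written as $x=wu^2$ with $0\le w\le1$.

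**Definition 3** Let $X$ and $U$ be open neighborhoods of $\bar x$ and $\bar u$, and let $O$ be an open subset of a Euclidean space. A *regular lift* of $S$ is a finite system of equations and inequalities on $X\times O\times U$ whose solution sets $T(u)\subset X\times O$ have the following properties:

(a) the projection of $T(u)$ is $S(u)\cap X$ for each $u\in U$;

(b) all $T(u)$ lie in $X\times W$ for one compact set $W\subset O$;

(c) the MFCQ in the variables $(x,w)$ holds at every $(\bar x,w)\in T(\bar u)$.

The first theorem of this section determines which Jacobians guarantee a $C^2$ lift.

**Theorem 3** *(a) If (1) is locally solvable, satisfies the RCPLD, and has pairwise disjoint circuits, then it has a regular lift as smooth as $f$.*

*(b) Let $a_i$, $i\in I\cup J$, be any vectors with two distinct circuits $C_1,C_2$ that meet. Put*

$$q_i(u)=\sum_{k\in\{1,2\}:\ i\notin C_k}u_k^2,\qquad i\in I,\quad u\in\mathbb R^2.$$

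*Then $S(u)=S_0(q(u))$ satisfies the CRCQ and contains $0$ for every $u$, but has no $C^2$ regular lift at $(0,0)$.*

Both constructions of lifts below use one observation. Suppose that $x$ is constrained by

$$f_{I'}(x,u)\le0,\qquad f_{J^*}(x,u)=0,\qquad f_B(x,u)=b(w,u)\tag{11}$$

for a basis $B$, and that the remaining constraints do not involve $x$ and satisfy the MFCQ in $w$. Then condition (c) holds. Indeed, in a positive linear dependence the multipliers of (11) vanish by Corollary 1(a), and then so do the others.

*Proof (of Theorem 3)* (a) The cone $\Lambda$ is simplicial, so we may use the basis $I^*$ and the functions $G_C$ from the proof of Theorem 1. By (8), circuits with one element impose no restriction.

For any other circuit put $K=C\setminus\{i_C\}$. For $\theta$ near the unit simplex of $\mathbb R^K$ and $u$ near $\bar u$, the equation $G_C(-\rho\theta,u)=0$ defines a function $\rho_C(\theta,u)$ as smooth as $f$. Its left-hand side increases with $\rho$, so $\rho_C\ge0$ by (8). On $\{f_{J^*}=0\}$, the inequalities $f_C\le0$ are thus locally equivalent to the existence of $t,\theta$ with

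$$f_K(x,u)=-t\rho_C(\theta,u)\theta,\qquad0\le t\le1,\qquad\theta\ge0,\qquad\langle\mathbf 1,\theta\rangle=1.$$

The sets $K$ partition $I^*$. Using separate variables $t,\theta$ for each circuit gives a regular lift of the form (11).

(b) Take $i\in C_1\cap C_2$. Then $q_i=0$, so $\phi(x)=-\langle a_i,x\rangle$ is nonnegative on $S(u)$. If $u_2=0$, then $q(u)$ vanishes on $C_1$, and (10) gives $\phi=0$ on $S(u)$. The same holds if $u_1=0$.

The vector $q(1,1)\ge0$ vanishes only on $C_1\cap C_2$, which contains no circuit. By Farkas' lemma, $S_0(q(1,1)-\epsilon\mathbf 1)$ is nonempty for small $\epsilon>0$. Hence some $x^0\in S(1,1)$ has $\phi(x^0)>0$, and $t^2x^0\in S(t,t)$ for all $t$.

Suppose that $T$ is a $C^2$ regular lift. Choose $t_k\downarrow0$, put $u^k=(t_k,t_k)$, and choose $(t_k^2x^0,w^k)\in T(u^k)$. By compactness we may assume $w^k\to\bar w$, and then $(0,\bar w)\in T(0)$.

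Near this point, solve the equations of the lift as $(x,w)=H(v,u)$ with $H$ of class $C^2$. The inequalities active there become $\Gamma(v,u)\le0$, and they satisfy the MFCQ. Let $\psi(v,u)$ be the value of $\phi$ at the $x$-part of $H(v,u)$.

If $\Gamma(v,0)<0$, then $\psi(v,\cdot)$ is nonnegative near $0$ and vanishes on both axes. Its value and gradient at $0$ are zero. Its Hessian is positive semidefinite with zero diagonal, so it is zero too. The set of such $v$ is open, and therefore all derivatives of $\psi$ in $(v,u)$ of order at most two vanish at $(v,0)$.

Write $(t_k^2x^0,w^k)=H(v^k,u^k)$. Then $\Gamma(v^k,0)\le ct_k\mathbf 1$. Moving $v^k$ by $O(t_k)$ along an MFCQ direction gives $\tilde v^k$ with $\Gamma(\tilde v^k,0)<0$. Taylor's formula at $(\tilde v^k,0)$ and the continuity of $\nabla^2\psi$ yield $\psi(v^k,u^k)=o(t_k^2)$. This contradicts $\psi(v^k,u^k)=t_k^2\phi(x^0)$. □

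The smallest instance of part (b) is $S(u)=[0,\min\{u_1^2,u_2^2\}]$. The main result of this section is that in class $C^{1,1}$ the obstacle noted in [14] is the only one.

**Theorem 4** *Assume that $f$ is $C^{1,1}$ and satisfies the RCPLD at $(\bar x,\bar u)$. Then $S$ has a $C^{1,1}$ regular lift if and only if it is locally solvable.*

We need two lemmas. The first parametrizes an arbitrary compact set, with a smooth bound on the error. The use of a Cantor set in a higher dimension goes back to constructions such as Kaufman's [11]. For the rest of this section, norms are maximum norms.

**Lemma 6** *Let $E\subset\mathbb R^a$ be nonempty and compact, and let $2^e\ge27^a$. There are $C^2$ maps $\Gamma:\mathbb R^e\to\mathbb R^a$ and $\mu:\mathbb R^e\to\mathbb R_+$ with $\operatorname{dist}(\Gamma(\zeta),E)\le\mu(\zeta)$, such that each point of $E$ equals $\Gamma(\zeta)$ for some $\zeta\in[0,1]^e$ with $\mu(\zeta)=0$.*

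*Proof* Points of the $e$-fold product of the middle-thirds Cantor set are coded by sequences in $2^e$ letters. Codes that first differ in place $\nu$ give points at distance at least $3^{-\nu}$.

Divide a cube containing $E$ into $27^a$ equal subcubes, and map the letters onto them. Reading a code as a nested sequence of subcubes gives a map $\Gamma_0$ onto the cube with $\|\Gamma_0(\zeta)-\Gamma_0(\zeta')\|\le c\|\zeta-\zeta'\|^3$. Let $Z=\Gamma_0^{-1}(E)$.

By Whitney's extension theorem [19, Chapter VI, Theorem 4], $\Gamma_0|_Z$ has a $C^{2,1}$ extension $\Gamma$ whose first and second derivatives vanish on $Z$. Thus $\operatorname{dist}(\Gamma(\zeta),E)\le c\operatorname{dist}(\zeta,Z)^3$.

Let $\Delta$ be a regularized distance to $Z$ [19, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,Z)$ and smooth off $Z$, with $k$th derivatives $O(\Delta^{1-k})$. Take $\mu=c\Delta^3$ with $c$ large. □

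The second lemma supplies a selection whose slacks are, up to a constant, as large as possible.

**Lemma 7** *Let $g(y,u)\le0$ be a locally solvable spanning system of class $C^{1,1}$. There are $\kappa\ge1$ and a $C^{1,1}$ selection $\sigma$ near $\bar u$, with values in $Y$, whose slacks $s_i(u)=-g_i(\sigma(u),u)$ have the following property. For each $u$ and $i$, some circuit $C\ni i$ satisfies*

$$-g_j(y,u)\le\kappa s_i(u)\qquad\text{for all }j\in C\text{ and all solutions }y\in Y.\tag{12}$$

*Proof* The functions $-\varphi_C$ are nonnegative and $C^{1,1}$ near $\bar u$. Put

$$r_i=\Big(\sum_{C\ni i}|\varphi_C|^{-1}\Big)^{-1},$$

with $r_i=0$ where one of these $\varphi_C$ vanishes. This function is obtained by repeating the operation $ab/(a+b)$, so it is $C^{1,1}$ by Lemma 4. If there are $\nu$ circuits, then $r_i\le\min_{C\ni i}|\varphi_C|\le\nu r_i$.

The system $g+r\le0$ is also spanning. Let $\tau$ be the minimum over $y$ of $\max_i(g_i+r_i)$. By Lemma 3(b), at a minimizer $g_i+r_i=\tau$ on some circuit $C$. Then (4) gives $\varphi_C\ge\tau-|\varphi_C|$, so $\tau\le0$.

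Proposition 1 now gives a $C^{1,1}$ selection with $s_i\ge r_i$. Choose $C\ni i$ minimizing $|\varphi_C(u)|$. By (4), each solution of $g\le0$ satisfies $-g_j\le|\varphi_C|/\gamma\le(\nu/\gamma)s_i$ for $j\in C$. □

*Proof (of Theorem 4)* A regular lift implies local solvability by [17, Theorem 1]. For the converse, apply Lemma 7 to the core system. The slacks vanish at $\bar u$, and the functions $\sqrt{s_i}$ are Lipschitz near $\bar u$ by (6). We group the slacks by size and parametrize each group on the scale of its square root.

*Step 1: finitely many types.* A *pattern* is an ordered partition $K_1,\dots,K_q$ of $I_0$ together with a basis $B$, such that each $F_l=K_1\cup\dots\cup K_l$ is a union of circuits and $B\cap F_l$ indexes a basis of the rows of $\bar A_{F_l}$. Let $l(i)$ be the number of the block containing $i$.

Put $v_i=g_i(y,u)+s_i(u)$, so that the core system reads $v\le s(u)$. By Lemma 2(a),

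$$v_j=V_j(v_B,u),\qquad V_j(0,u)=0,$$

where $V_j$ is $C^{1,1}$ and involves only those $v_i$ with $l(i)\le l(j)$. Let $c_1$ be a Lipschitz constant for all $V_j$ in all patterns.

Let $N=|I_0|$. Choose $R_0=\max\{\kappa,4\}$ and, for $k=0,\dots,N^2$, choose $R_{k+1}\ge R_k^2$ so large that $\epsilon_k=R_{k+1}^{-1/2}$ satisfies

$$16c_1\kappa R_k\epsilon_k\le1.\tag{13}$$

A *type* is a pattern together with one such $k$. For a given type write $R=R_k$ and $\epsilon=\epsilon_k$, and define

$$v(t,\theta)=\big(\theta_i\,(t_{l(i)})_+^2\big)_{i\in B},\qquad t\in\mathbb R^q,\quad\theta\in\mathbb R^B.$$

Let $U$ be a small ball about $\bar u$. Let $E$ be the compact set of $(t,\theta,u)$ with $u\in\operatorname{cl}U$ and

$$\begin{gathered}t\ge0,\qquad t_{l-1}\le\epsilon t_l\ \ (2\le l\le q),\qquad\|\theta\|\le\kappa R,\\ t_{l(j)}^2\le s_j(u),\qquad V_j(v(t,\theta),u)\le s_j(u)\quad(j\in I_0).\end{gathered}\tag{14}$$

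Shrinking $U$ makes $t$ uniformly small on $E$, for all types at once.

*Step 2: every solution is represented.* Let $y$ solve the core system at $u\in U$. Each pair $(i,j)$ satisfies $R_ks_j<s_i\le R_{k+1}s_j$ for at most one $k$. Choose $k$ for which no pair does.

Since $R_{k+1}\ge R_k^2$, the conditions $s_i\le R_ks_j$ and $s_j\le R_ks_i$ define an equivalence relation. List its classes as $K_1,\dots,K_q$ in increasing order of the slacks. Then $s_i>R_{k+1}s_j$ whenever $l(i)>l(j)$. By (12) at $\sigma(u)$, each $F_l$ is a union of circuits. Extending bases successively gives a pattern.

Put $t_l=\min_{i\in K_l}\sqrt{s_i}$. By (12), $|v_i|\le\kappa s_i\le\kappa Rt_{l(i)}^2$. Hence $v_B=v(t,\theta)$ for some $(t,\theta,u)\in E$.

*Step 3: decreasing $t$ absorbs errors.* We claim that, for $L$ large and $U$ small, the conditions $(t^0,\theta^0,u^0)\in E$, $u\in U$ and

$$\|(t+\tau\mathbf 1,\theta,u)-(t^0,\theta^0,u^0)\|\le\tau/L\tag{15}$$

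imply $V_j(v(t,\theta),u)\le s_j(u)$ for all $j$.

Take $L\ge4$. Since $\epsilon\le1/4$, (14) and (15) give

$$\tau/2\le t^0_l-t_l\le2\tau,\qquad t_{l'}\le\epsilon t_l\quad(l'<l).\tag{16}$$

Fix $j$ and let $l=l(j)$. Write $v$ and $v^0$ for the components of $v(t,\theta)$ and $v(t^0,\theta^0)$ in $B\cap F_l$, the only ones that enter $V_j$. If $t_l\le0$, then $v=0$ by (16), and $V_j(v,u)=0\le s_j(u)$.

Suppose $t_l>0$, and put $\alpha=t_l/t^0_l\in(0,1]$. For $l'<l$, both $(t_{l'})_+$ and $\alpha t^0_{l'}$ lie in $[0,\epsilon t_l]$ and in $[t^0_{l'}-2\tau,\,t^0_{l'}]$. Their squares differ by at most $4\epsilon\tau t_l$. Consequently

$$\|v-\alpha^2v^0\|\le\tau t_l^2+4\kappa R\epsilon\,\tau t_l.$$

Next, $V_j(0,\cdot)=0$ and $\nabla V_j$ is Lipschitz. Integration along the ray through $v^0$ gives

$$|V_j(\alpha^2v^0,u)-\alpha^2V_j(v^0,u^0)|\le c\alpha^2\|v^0\|\big((1-\alpha^2)\|v^0\|+\tau\big)\le cR^2\tau t_l^2,$$

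where we used $\|v^0\|\le\kappa R(t_l^0)^2$, $(1-\alpha)t^0_l\le2\tau$ and $t_l^0\le1$. Combine the last two estimates with (13), and take $U$ so small that the terms containing $t_l^2$ total at most $\tau t_l/4$. Then

$$V_j(v,u)\le\alpha^2s_j(u^0)+\tfrac12\tau t_l.\tag{17}$$

Let $r=\sqrt{s_j(u^0)}\ge t^0_l$. By (16), $(1-\alpha)r\ge\tau/2$. For $L$ large, the Lipschitz continuity of $\sqrt{s_j}$ gives

$$\sqrt{s_j(u)}\ge r-\tau/4\ge\alpha r+\tau/4.$$

Since $\alpha r\ge t_l$, squaring yields $s_j(u)\ge\alpha^2s_j(u^0)+\tau t_l/2$. Together with (17), this proves the claim.

*Step 4: the lift.* For each type with $E\ne\emptyset$, take $\Gamma=(\hat t,\hat\theta,\hat u)$ and $\mu$ from Lemma 6, using the same $e$ for all types. Introduce $w=(\zeta,\tau)$ and impose

$$\begin{gathered}\zeta\in[0,1]^e,\qquad L\big(\mu(\zeta)+\|u-\hat u(\zeta)\|\big)\le\tau\le\bar\tau,\\ f_{I'}(x,u)\le0,\qquad f_{J^*}(x,u)=0,\\ f_B(x,u)+s_B(u)=v\big(\hat t(\zeta)-\tau\mathbf 1,\hat\theta(\zeta)\big).\end{gathered}\tag{18}$$

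The lower bound on $\tau$ stands for $2m$ smooth inequalities. Choose $\bar\tau$ strictly larger than this bound for all $\zeta\in[0,1]^e$ and $u\in U$.

All functions in (18) are $C^{1,1}$, and $w$ lies in a compact box. The first line satisfies the MFCQ in $w$: move $\zeta$ into the cube, and move $\tau$ sufficiently fast away from its active bound. The rest has the form (11).

Let $X$ be a small neighborhood of $\bar x$. A solution of (18) satisfies (15) with $t=\hat t(\zeta)-\tau\mathbf 1$ and $\theta=\hat\theta(\zeta)$. If $x\in X$, then $x\in S(u)$ by Step 3 and (5). Conversely, by Step 2 and Lemma 6, every $x\in S(u)\cap X$ solves (18) for some type, with $\tau=0$.

The systems (18) all have the same numbers of variables, equations and inequalities. Translate their boxes in $w$-space so that they have disjoint bounded open neighborhoods with disjoint closures. On the union $O$ of these neighborhoods they form a single system, which is a $C^{1,1}$ regular lift. □

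## 6 The Euclidean projector

Suppose that $f$ is $C^2$, the CRCQ holds, and (1) is locally solvable. By [14, Lemma 5 and Proposition 2], the localized projector $\pi(u,z)$ onto $S(u)$ is continuous and piecewise $C^1$ on a neighborhood of $(\bar u,\bar x)$. It is therefore locally Lipschitz [18, Proposition 4.1.2]. Mollifying $\pi$ generally destroys feasibility, and this section shows how much smoothing is compatible with it.

**Theorem 5** *Under these assumptions there are a ball $W$ about $(\bar u,\bar x)$ and $c>0$ with the following property. For each small $\epsilon>0$ there is a $C^{1,1}$ function $\pi_\epsilon$ on $W$ such that*

$$\pi_\epsilon(u,z)\in S(u),\qquad\|\pi_\epsilon-\pi\|\le c\epsilon,\qquad\|\nabla\pi_\epsilon\|\le c,\qquad\operatorname{Lip}\nabla\pi_\epsilon\le c/\epsilon.$$

*In general $\pi_\epsilon$ cannot be twice differentiable, and the order $1/\epsilon$ cannot be improved.*

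*Proof* Let $g(y,u)=f_I(h(y,u),u)$, $y\in\mathbb R^d$, be as in Lemma 1. If $d=0$, take $\pi_\epsilon=\pi$. Otherwise choose unit vectors $b_0,\dots,b_d$ that positively span $\mathbb R^d$. Choose them generically, so that no $b_j$ lies in a proper subspace spanned by other $b_k$ and rows of $\bar A$. Consider

$$g(y,u)\le0,\qquad\langle b_j,y-v\rangle\le\tau,\quad j=0,\dots,d,\tag{19}$$

with parameter $p=(u-\bar u,v,\tau)$. A circuit containing a new row has $d+1$ elements, so it remains dependent. Thus (19) is spanning. Let $\sigma$ be its selection from Proposition 1. The new constraints give $\|\sigma(p)-v\|\le c\tau$.

Let $L$ be a Lipschitz constant of $\xi(u,z)=M(\pi(u,z)-\bar x)$. Its mollification $\xi_\epsilon$ at radius $\epsilon$ satisfies

$$\|\xi_\epsilon-\xi\|\le L\epsilon,\qquad\|\nabla\xi_\epsilon\|\le L,\qquad\|\nabla^2\xi_\epsilon\|\le c/\epsilon.$$

Put $p_\epsilon(u,z)=(u-\bar u,\ \xi_\epsilon(u,z),\ (2L+2)\epsilon)$. If $(u'-\bar u,v',\tau')$ is within $\epsilon$ of this point, then

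$$\|\xi(u',z)-v'\|\le(2L+1)\epsilon\le\tau',$$

so $\xi(u',z)$ solves (19) for that parameter. For small $W$ and $\epsilon$, the point $p_\epsilon(u,z)$ therefore lies in $\Omega$, at distance at least $\epsilon$ from $\partial\Omega$.

Define $\pi_\epsilon(u,z)=h(\sigma(p_\epsilon(u,z)),u)$. It is feasible and within $c\epsilon$ of $\pi$. Proposition 1 and the chain rule give the derivative bounds.

For the systems of Theorem 2(a), the selection $\pi_\epsilon(\cdot,0)$ cannot be twice differentiable at $0$. For $S=\mathbb R_+$ we have $\pi(z)=z_+$. Any function within $c\epsilon$ of it has second difference at least $4c\epsilon$ at $0$ with step $8c\epsilon$. The Lipschitz constant of its derivative is thus at least $1/(16c\epsilon)$. □
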